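# Optimal Mañé Projections Beat the Hunt–Kaloshin Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact subset of a Hilbert space with box-counting dimension $d<k/2$ can be mapped linearly into $\mathbb R^k$ with a Hölder continuous inverse. The best known exponent is that of Hunt and Kaloshin (1999): for a set of thickness $\tau$, almost every linear map achieves every exponent below $\frac{k-2d}{k+\tau k/2}$. We show that this is not optimal, and we determine the optimum. A linear map with $\alpha$-Hölder inverse exists for all such sets if and only if
$$\alpha<\frac{k-2d}{k+\tau\max\{k/2-1,\,0\}}.$$
Maps achieving these exponents are dense, but they can form a null set. The proof adapts the analysis of neighborhood-preserving projections from robust memorization, with the union bound replaced by a new plank theorem for vector-valued maps.

## 1 Introduction

Many compact sets in infinite-dimensional spaces, such as the attractors of dissipative evolution equations, have finite box-counting dimension. Mañé's theorem [11] shows that the points of such a set $X$ are determined by finitely many linear measurements. To use the measurements, one also needs recovery to be stable. One asks for a linear map $L$ into $\mathbb R^k$ with
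$$\|x-x'\|\le C\,|Lx-Lx'|^\alpha\qquad\text{for all }x,x'\in X,$$
where $\alpha$ is as large as possible.

In Hilbert space, Hunt and Kaloshin [9] obtained every $\alpha$ below
$$\alpha_{\rm HK}=\frac{k-2d}{k+\tau k/2}.$$
Here $d$ bounds the box-counting dimension of $X$, and $\tau$ bounds its thickness, which measures how well subspaces approximate $X$. This exponent is known to be sharp for $\tau=0$ and in the limit $k\to\infty$. To our knowledge, the best possible exponent for $\tau>0$ and finite $k$ has remained open.

A finite form of this question arises in the work of Egosi, Yehudai and Shamir [5] on robust memorization. They ask when a linear map into $\mathbb R^k$ can keep the *neighborhoods* of $N$ points of $\mathbb R^n$ apart. A random projection succeeds at relative radius of order $\sqrt{k/n}\,N^{-2/k}$. Two small sets whose differences cover all directions defeat every linear map at relative radius of order $N^{-2/k}$. They observe that the factor $n^{-1/2}$ is forced by the probabilistic argument, and question whether it is really needed. That same factor produces the term $\tau k/2$ in $\alpha_{\rm HK}$, which suggests that $\alpha_{\rm HK}$ can be improved.

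We confirm this, and show that the correct threshold is
$$\alpha_{\rm opt}=\frac{k-2d}{k+\tau\,[k/2-1]_+},\qquad [s]_+=\max\{s,0\}.$$
In detail, we prove the following.

- Every exponent below $\alpha_{\rm opt}$ is achieved by a dense set of linear maps, and of orthogonal projections (Theorem 4.2).
- For a suitable set, no linear map achieves $\alpha_{\rm opt}$ (Theorem 4.3).
- For a suitable set, almost no linear map achieves $\alpha_{\rm HK}$ (Theorem 4.4). The improvement therefore requires exceptional maps.
- These maps come from a plank theorem for maps into $\mathbb R^k$ (Theorem 5.1). Up to constants, its cases $k=1,2$ are the real and complex plank theorems.

We have $\alpha_{\rm opt}>\alpha_{\rm HK}$ whenever $\tau>0$. For instance, when $d=\tau=1$ and $k=3$, the threshold rises from $2/9$ to $2/7$. For $k\le 2$, thickness plays no role.

## 2 Related Works

**Hölder–Mañé theorems.** Hölder continuity of the inverse was proved for subsets of Euclidean space by Ben-Artzi, Eden, Foias and Nicolaenko [3]. Foias and Olson [6] proved it in Hilbert space for a dense set of projections. Hunt and Kaloshin [9] introduced thickness and obtained $\alpha_{\rm HK}$. Later work treats Banach spaces [12, 16] and the dimension of the exceptional set of projections [18]. The monograph [17] surveys the area. Sufficiently smooth attractors have thickness zero [7], and for them the two exponents coincide.

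**Obstructions.** The factor $1-2d/k$ is already necessary for subsets of Euclidean space [3, 9]. Orthogonal sequences show that the factor $1/(1+\tau/2)$ is necessary as $k\to\infty$ [9, 15]. Those examples use the fact that a finite-rank map shrinks most vectors of a long orthonormal sequence. We combine this fact with the difference-covering idea of [5].

**Planks and potentials.** The real plank theorem is due to Bang [2] and the complex one to Ball [1]. A complex version with arbitrary centers is in [8]. Ortega-Moreno's proof of Ball's theorem [13] applies the maximum principle at an extremizer of a logarithmic potential. Similar reasoning shows that minimizers of Coulomb energy are well separated: see Dahlberg [4], and an argument of Lieb discussed in [14]. Our proof of Theorem 5.1 applies this mechanism to a Newtonian energy on the space of linear maps.

## 3 Preliminaries

**Notations.** $H$ is a real Hilbert space with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of $\mathbb R^k$. We write $\mathcal L(H,\mathbb R^k)$ for the space of bounded linear maps. Its operator and Hilbert–Schmidt norms satisfy $\|L\|\le\|L\|_{\rm HS}\le\sqrt k\,\|L\|$. With the second norm it is the Hilbert space $H^k$.

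**Dimension and Thickness.**

**Definition 3.1.** Let $X\subset H$ be compact and nonempty. Let $N(X,\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $X$. Let $m(X,\epsilon)$ be the least $m\ge1$ such that some subspace of dimension at most $m$ is within distance $\epsilon$ of every point of $X$. The **box-counting dimension** and the **thickness** of $X$ are
$$\dim_B X=\limsup_{\epsilon\to0}\frac{\log N(X,\epsilon)}{\log(1/\epsilon)},\qquad \tau(X)=\limsup_{\epsilon\to0}\frac{\log m(X,\epsilon)}{\log(1/\epsilon)}.$$
We call $X$ a **$(d,\tau)$-set** if $\dim_BX\le d$ and $\tau(X)\le\tau$.

**Embeddings and Prevalence.**

**Definition 3.2.** Let $\alpha>0$. A map $L\in\mathcal L(H,\mathbb R^k)$ is an **$\alpha$-embedding** of $X$ if there is a constant $C$ with $\|x-x'\|\le C|Lx-Lx'|^\alpha$ for all $x,x'\in X$. For a projection of rank $k$, we identify its range with $\mathbb R^k$.

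**Definition 3.3** ([10]). A Borel set $\mathcal S\subset\mathcal L(H,\mathbb R^k)$ is **prevalent** if there is a random map $G$ with compactly supported law such that, for every fixed $L$, almost surely $L+G\in\mathcal S$. This is the meaning of "almost every" linear map.

## 4 Main Results

Throughout this section, $k\ge1$ and $0\le\tau\le d<k/2$. Complete proofs are in Appendix A.

**Remark 4.1** (The range of parameters). Nothing is lost by assuming $\tau\le d$. The span of an $\epsilon$-net approximates $X$ to within $\epsilon$, so $\tau(X)\le\dim_BX$. Also, $\alpha_{\rm opt}\to0$ as $d\uparrow k/2$. By Theorem 4.3 below, no positive exponent can then be guaranteed when $d\ge k/2$.

### 4.1 Embedding With the Best Map

**Theorem 4.2.** *Let $X\subset H$ be a $(d,\tau)$-set and let $0<\alpha<\alpha_{\rm opt}$. Then the $\alpha$-embeddings of $X$ are dense in $\mathcal L(H,\mathbb R^k)$. Moreover, every orthogonal projection of rank $k$ is a norm limit of orthogonal projections of rank $k$ that are $\alpha$-embeddings of $X$.*

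This range of exponents cannot be enlarged, even to include its endpoint.

**Theorem 4.3.** *There is a $(d,\tau)$-set $X\subset\ell_2$ that has no $\alpha$-embedding into $\mathbb R^k$ with $\alpha\ge\alpha_{\rm opt}$.*

Taking $\tau=d$ gives the answer in terms of dimension alone.

**Corollary.** *Every compact subset of $\ell_2$ with box-counting dimension at most $d$ has an $\alpha$-embedding into $\mathbb R^k$ if and only if $\alpha<\frac{k-2d}{k+d[k/2-1]_+}$.*

### 4.2 Embedding With a Typical Map

When $\tau>0$, "dense" cannot be replaced by "prevalent" in Theorem 4.2.

**Theorem 4.4.** *There is a $(d,\tau)$-set $X\subset\ell_2$ such that the maps in $\mathcal L(\ell_2,\mathbb R^k)$ that are not $\alpha_{\rm HK}$-embeddings of $X$ form a prevalent set.*

### 4.3 Proof Intuition

Let $k\ge2$ and ignore constants and logarithms. We want a map of norm $1$ that sends pairs at distance $r$ to pairs at distance at least $\rho$. As in [5], it suffices to keep the $\rho$-neighborhoods of finitely many points apart. There are $M=\rho^{-2d}$ relevant differences, and they lie near a subspace of dimension $m=r^{-\tau}$.

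A random map of norm $1$ on this subspace shrinks lengths by $m^{-1/2}$. Each difference is therefore bad with probability about $p=(\rho\sqrt m/r)^k$. The union bound requires $Mp\le1$, which gives $\alpha_{\rm HK}$. Our plank theorem requires only $Mp\le m$, which gives $\alpha_{\rm opt}$.

For the converse, take $m$ orthogonal vectors of length $r$. Any map of norm $1$ sends half of them into a ball of radius $rm^{-1/2}$. Two of the images are then within $w=rm^{-1/2-1/k}$ of each other. We attach to each vector a small set whose differences are $\rho$-dense in a $k$-dimensional cube of side $w$. One of these differences cancels the remaining gap up to an error $\rho$. As in the two-sphere construction of [5], the attached set needs only $(w/\rho)^{k/2}$ points. Solving $m(w/\rho)^{k/2}=\rho^{-d}$ gives $\alpha_{\rm opt}$ again.

For a typical map, the birthday paradox brings two images within $rm^{-1/2-2/k}$. The same calculation then gives $\alpha_{\rm HK}$.

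## 5 Linear Maps That Avoid Balls

The positive result reduces to the following question.

> *Given unit vectors $v_i\in H$ and balls $B_i\subset\mathbb R^k$, how small can the norm of a linear map $L$ be if $Lv_i\notin B_i$ for every $i$?*

### 5.1 A Vector-Valued Plank Theorem

**Theorem 5.1.** *Let $(v_i)$ be a finite or countable family of unit vectors in $H$. Let $b_i\in\mathbb R^k$ and $t_i>0$. Let $Q$ be a positive semidefinite operator on $H$ with $\operatorname{tr}Q\le1$ and $\sigma_i:=\langle Qv_i,v_i\rangle^{1/2}>0$ for all $i$. Suppose that $R>0$ satisfies*
$$\sum_i t_i^k\,\sigma_i^{-[k-2]_+}\le R^k .$$
*Then there is $L\in\mathcal L(H,\mathbb R^k)$ with $\|L\|_{\rm HS}\le4\sqrt k\,R$ and $|Lv_i-b_i|\ge t_i$ for all $i$.*

The proof is in Appendix B. A Gaussian map and a union bound would give this statement with $\sigma_i^{-k}$ in the sum, so the gain lies in the power of $\sigma_i$. The cases $k=1,2$ are known with better constants [1, 2, 8], and we include their short proofs for completeness.

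### 5.2 Comparison to the Robust Johnson–Lindenstrauss Lemma

**Corollary 5.2.** *Let $n>k$. For any unit vectors $v_1,\dots,v_M\in\mathbb R^n$, there is an orthogonal projection $P$ of rank $k$ with*
$$\min_i\|Pv_i\|\ge\frac1{4\sqrt k}\,n^{-[1/2-1/k]_+}M^{-1/k}.$$
*For $M\ge n$, this is optimal up to a factor depending only on $k$.*

Apply the corollary to the normalized differences of $N$ points. For fixed $k$, it replaces the factor $n^{-1/2}$ in the admissible radius of [5] by $n^{-[1/2-1/k]_+}$. It also shows that, for arbitrary unit vectors, dependence on $n$ is unavoidable exactly when $k\ge3$.

## 6 Conclusion

We have determined the Hölder exponents that linear embeddings from Hilbert space can guarantee, for every target dimension, box-counting dimension and thickness. For positive thickness, the best map and a typical map have different thresholds.

Our maps arise as minimizers of a nonconvex energy. It would be useful to have an efficient algorithm for the finite case, Corollary 5.2. Another question is whether the exponent $\alpha_{\rm opt}$ can be reached by structured measurements, such as delay coordinates of a single observable.

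# Appendix

## A Proofs of the Main Results

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $j$, $\epsilon$ or $\eta$.

### A.1 Existence of Embeddings

*Proof of Theorem 4.2.* Rescale so that $\operatorname{diam}X\le1$, and put $\gamma=1/\alpha$. Since $\alpha<\alpha_{\rm opt}$, we can choose $d'\in(d,k/2)$ and $\tau'>\tau$ with
$$\gamma(k-2d')>k+\tau'[k/2-1]_+. \tag{1}$$
Every nonzero element of $X-X$ belongs to one of the sets
$$Z_j=\{z\in X-X:\ 2^{-j}<\|z\|\le2^{1-j}\},\qquad j\ge1.$$

**The operator $Q$.** Put $m_j=m(X,2^{-j-2})$, so that $m_j\le C2^{j\tau'}$. Let $P_j$ be the orthogonal projection onto a subspace realizing this definition. For $z\in Z_j$ we have $\|z-P_jz\|\le2^{-j-1}$, and hence $\|P_jz\|\ge\|z\|/2$. Define
$$Q=\sum_{j\ge1}\frac{P_j}{2j^2m_j}.$$
Then $\operatorname{tr}Q\le\pi^2/12<1$. For $z\in Z_j$ and $v=z/\|z\|$,
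$$\langle Qv,v\rangle\ge\frac1{8j^2m_j}. \tag{2}$$

**Separating a net.** Fix $L_0\in\mathcal L(H,\mathbb R^k)$ and put $K=\|L_0\|+1$. For $\eta\in(0,1)$ let $\rho_j=\eta2^{-j\gamma}$. The set $X-X$ is covered by $N(X,\rho_j/(4K))^2$ sets of diameter at most $\rho_j/(2K)$. So there is $Y_j\subset Z_j$ with at most $C\rho_j^{-2d'}$ elements such that every point of $Z_j$ is within $\rho_j/(2K)$ of $Y_j$.

We apply Theorem 5.1 with one constraint for each $j$ and each $y\in Y_j$, namely
$$v=y/\|y\|,\qquad t=2^j\rho_j,\qquad b=-L_0v.$$
By (2), the sum in that theorem is at most
$$C\sum_{j\ge1}\rho_j^{k-2d'}\,2^{jk}\,\big(j^22^{j\tau'}\big)^{[k/2-1]_+}\le C\eta^{k-2d'},$$
where the series converges by (1). We obtain $L$ with $\|L\|\le C\eta^{1-2d'/k}$ and
$$|(L_0+L)y|\ge2^j\rho_j\|y\|\ge\rho_j\qquad(y\in Y_j,\ j\ge1).$$

**Passing to neighborhoods.** For small $\eta$ we have $\|L_0+L\|\le K$. Every $z\in Z_j$ then satisfies
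$$|(L_0+L)z|\ge\rho_j-K\cdot\frac{\rho_j}{2K}=\frac{\rho_j}2\ge\frac\eta2\Big(\frac{\|z\|}2\Big)^{\gamma}.$$
Thus $L_0+L$ is an $\alpha$-embedding. Letting $\eta\to0$ proves density.

**Projections.** Write a given orthogonal projection of rank $k$ as $L_0^*L_0$, where $L_0L_0^*=I_k$. Let $T$ be an $\alpha$-embedding close to $L_0$. Then $P=T^*(TT^*)^{-1}T$ is an orthogonal projection of rank $k$, and $P\to L_0^*L_0$ as $T\to L_0$. Since $TP=T$, we have $|Tz|\le\|T\|\,\|Pz\|$. So $P$ is an $\alpha$-embedding. ∎

### A.2 Sets That Are Hard to Embed

We first need a version of the difference cover of [5] whose size is controlled at every scale. We obtain it by the classical device of separating odd and even digits.

**Lemma A.1.** *For $0<\rho\le w$ there is a finite set $D\subset[-w,w]^k$ with the following properties.*

1. *Every point of $[-w,w]^k$ is within distance $\sqrt k\,\rho$ of $D-D$.*
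2. *For every $\epsilon>0$, we have $N(D,\epsilon)\le C\big(1+(w/\max\{\epsilon,\rho\})^{k/2}\big)$, where $C$ depends only on $k$.*

*Proof.* By scaling, take $w=1$. Let $n\ge0$ be the least integer with $4^{-n}\le\rho$. Let $A$ consist of all sums $\sum2^{-l}a_l$ over odd $l\in\{1,\dots,2n\}$, with $a_l\in\{-1,1\}^k$. Define $B$ in the same way using even $l$, and put $D=A\cup B$.

Since $B=-B$, the set $A-B$ consists of all sums $\sum_{l=1}^{2n}2^{-l}a_l$. These are the centers of the cubes of side $2\cdot4^{-n}$ that tile $[-1,1]^k$. This proves item 1.

For $0\le s\le n$, fixing the digits with $l\le2s$ covers $D$ by at most $2\cdot2^{ks}$ sets of diameter at most $2\sqrt k\,4^{-s}$. When $s=n$ these sets are single points. Take the least $s\ge0$ for which $s=n$ or $2\sqrt k\,4^{-s}\le\epsilon$. By minimality, either $s=0$ or $4^s\le8\sqrt k/\max\{\epsilon,\rho\}$. This proves item 2. ∎

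**The construction.** Fix $\beta\in[0,d]$ and $\kappa\in\{1,2\}$, and set
$$\omega=1+\beta\Big(\frac12+\frac\kappa k\Big),\qquad \gamma=\frac{k\omega-2\beta}{k-2d}=\frac{k+\beta(k/2+\kappa-2)}{k-2d}. \tag{3}$$
Since $\beta\le d\omega$, we have $\gamma\ge\omega\ge1$. For $j\ge1$ put
$$r_j=2^{-j},\qquad w_j=r_j^\omega,\qquad \rho_j=r_j^\gamma/j,\qquad m_j=\lceil j^{k+1}r_j^{-\beta}\rceil.$$
Then $\rho_j\le w_j\le r_j$.

Let $(e_i)$ be the standard basis of $\ell_2$. For $S\subset\mathbb N$ write $E_S=\operatorname{span}\{e_i:i\in S\}$. Choose the following objects:

- a sequence $S_1,S_2,\dots$ of $k$-element subsets of $\mathbb N$ in which every such subset occurs infinitely often;
- pairwise disjoint sets $I_j\subset\mathbb N$ with $m_j$ elements and $I_j\cap S_j=\emptyset$;
- sets $D_j\subset E_{S_j}\cong\mathbb R^k$, given by Lemma A.1 with parameters $w_j,\rho_j$.

Define
$$X_j=\{r_je_i+a:\ i\in I_j,\ a\in D_j\},\qquad X=\{0\}\cup\bigcup_{j\ge1}X_j.$$

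**Lemma A.2.** *$X$ is a $(d,\beta)$-set.*

*Proof.* Each $X_j$ is finite and lies within $(1+\sqrt k)r_j$ of the origin, so $X$ is compact.

Let $\epsilon<1/2$, and let $J$ be the largest $j$ with $(1+\sqrt k)r_j>\epsilon/2$. Then $J\le C\log(1/\epsilon)$, and $r_j^{-1}\le C/\epsilon$ for $j\le J$. The part of $X$ outside $X_1\cup\dots\cup X_J$ lies within $\epsilon/2$ of the origin. Taking the span of $X_1\cup\dots\cup X_J$ gives
$$m(X,\epsilon)\le\sum_{j\le J}(m_j+k)\le CJ^{k+2}\epsilon^{-\beta}.$$
Hence $\tau(X)\le\beta$.

By (3), $r_j^{-\beta}w_j^{k/2}=(j\rho_j)^{k/2-d}$. For $j\le J$, Lemma A.1 therefore gives
$$N(X_j,\epsilon)\le m_jN(D_j,\epsilon)\le CJ^{k+1}\left(r_j^{-\beta}+\frac{(j\rho_j)^{k/2-d}}{\max\{\epsilon,\rho_j\}^{k/2}}\right)\le CJ^{2k+1}\epsilon^{-d}.$$
The last step uses $\beta\le d<k/2$. Summing over $j\le J$ shows that $\dim_BX\le d$. ∎

For $L\in\mathcal L(\ell_2,\mathbb R^k)$ and $j\ge2$, define
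$$\Delta_j(L)=\frac{r_j}{w_j}\,\min\{|Le_i-Le_{i'}|:\ i,i'\in I_j,\ i\ne i'\}.$$

**Lemma A.3.** *Suppose that, for every $k$-element set $S$, we have $\liminf\Delta_j(L)=0$ along the indices $j$ with $S_j=S$. Then $L$ is not an $\alpha$-embedding of $X$ for any $\alpha\ge1/\gamma$.*

*Proof.* The span $V$ of all the vectors $Le_i$ is spanned by at most $k$ of them. So there is a $k$-element set $S$ with $L(E_S)=V$. There is then a constant $K$ such that every $y\in V$ equals $L\xi$ for some $\xi\in E_S$ with $\|\xi\|\le K|y|$.

By hypothesis, for infinitely many $j$ with $S_j=S$ there are distinct $i,i'\in I_j$ such that $y=r_j(Le_{i'}-Le_i)$ satisfies $K|y|\le w_j$. Choose $\xi\in E_S$ with $L\xi=y$ and $\|\xi\|\le w_j$. Lemma A.1 gives $a,a'\in D_j$ with $\|a-a'-\xi\|\le\sqrt k\,\rho_j$.

Let $x=r_je_i+a$ and $x'=r_je_{i'}+a'$. Since $I_j\cap S_j=\emptyset$, we have $\|x-x'\|\ge r_j$. On the other hand,
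$$|Lx-Lx'|=|L(a-a'-\xi)|\le\sqrt k\,\|L\|\,r_j^\gamma/j.$$
If $L$ were an $\alpha$-embedding, then $r_j\le Cr_j^{\alpha\gamma}j^{-\alpha}$ would hold for infinitely many $j$. This is impossible when $\alpha\gamma\ge1$. ∎

### A.3 Proofs of Theorem 4.3 and Theorem 4.4

Given $L\in\mathcal L(\ell_2,\mathbb R^k)$, put $\Lambda=1+\sqrt2\,\|L\|_{\rm HS}$. Since $\sum_i|Le_i|^2=\|L\|_{\rm HS}^2$,
$$|Le_i|\le\Lambda m_j^{-1/2}\quad\text{for at least }m_j/2\text{ indices }i\in I_j. \tag{4}$$

*Proof of Theorem 4.3.* Take $\kappa=1$. Take $\beta=\tau$ if $k\ge2$, and $\beta=0$ if $k=1$. Then $1/\gamma=\alpha_{\rm opt}$ by (3), and $X$ is a $(d,\tau)$-set by Lemma A.2.

Fix $L$ and let $j\ge2$. By comparing volumes, two of the vectors in (4), with distinct indices, are within distance
$$C\Lambda m_j^{-1/2-1/k}\le C\Lambda j^{-1}r_j^{\beta(1/2+1/k)}=C\Lambda j^{-1}w_j/r_j .$$
Thus $\Delta_j(L)\to0$, and Lemma A.3 applies. ∎

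*Proof of Theorem 4.4.* Take $\kappa=2$ and $\beta=\tau$, so that $1/\gamma=\alpha_{\rm HK}$. Again $X$ is a $(d,\tau)$-set. Its $\alpha_{\rm HK}$-embeddings form a countable union of closed sets, so their complement is Borel.

Put $h_j=j^{-1}m_j^{-1/2}$. For $i\in I_j$, let $Ge_i$ be uniform in $[-h_j,h_j]^k$, with all choices independent. Let $Ge_i=0$ for all other $i$. Since $\sum_jm_jh_j^2<\infty$, the map $G$ takes values in a compact subset of $\mathcal L(\ell_2,\mathbb R^k)$.

Fix $L$. The ball in (4) is covered by at most $(2\Lambda j+1)^k$ axis-parallel cubes of side $h_j$. One of them, $W$, contains $Le_i$ for all $i$ in a set $I'\subset I_j$ of size at least
$$c\,j^{-k}m_j\ge c\,j\,r_j^{-\beta}.$$
For $i\in I'$ we have $W\subset Le_i+[-h_j,h_j]^k$. So the points $(L+G)e_i$, $i\in I'$, fall in $W$ independently, each with probability $2^{-k}$. Let $\nu$ be the number that do. By Chebyshev's inequality, $\nu\ge c\,j\,r_j^{-\beta}$ with probability tending to $1$ as $j\to\infty$.

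Divide $W$ into $q^k$ equal subcubes, where $q=\lceil r_j^{-2\beta/k}\rceil$. Note that $q^k\le2^kr_j^{-2\beta}$. Given which points fall in $W$, these points are independent and uniform in $W$. The conditional probability that they occupy distinct subcubes is at most
$$\exp\Big(-\frac{\nu(\nu-1)}{2q^k}\Big).$$
On the event just described, this is at most $e^{-cj^2}$ for large $j$. Hence two points share a subcube with probability tending to $1$. In that case
$$\Delta_j(L+G)\le\frac{r_j}{w_j}\cdot\frac{\sqrt k\,h_j}{q}\le\frac{\sqrt k}{j}.$$

If the probabilities of a sequence of events tend to $1$, then almost surely infinitely many of them occur. Apply this along $\{j:S_j=S\}$ for each of the countably many sets $S$. Almost surely $L+G$ satisfies the hypothesis of Lemma A.3, which proves the theorem. ∎

## B Proofs for Section 5

### B.1 The Potential of a Ball

For $s>0$ let
$$h(s)=\begin{cases}-s&k=1,\\ -\log s&k=2,\\ s^{2-k}/(k-2)&k\ge3,\end{cases}$$
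so that $h'(s)=-s^{1-k}$. Define $u:\mathbb R^k\to\mathbb R$ by
$$u(y)=\begin{cases}h(1)+(1-|y|^2)/2&|y|\le1,\\ h(|y|)&|y|\ge1.\end{cases}$$
Below, $\theta$ is uniform on the unit sphere of $\mathbb R^k$. For $k=1$ it is a random sign.

**Lemma B.1.** *The function $u$ is $1$-Lipschitz and has the following properties.*

1. *$\mathbb E\,u(y+s\theta)\le u(y)$ for all $y\in\mathbb R^k$ and $s\in\mathbb R$.*
2. *If $k\ge2$, $s\ge0$ and $\max\{s,|b|\}>0$, then $\mathbb E\,u(s\theta-b)\le h(\max\{s,|b|\})$.*

*Proof.* The function $u$ is $C^1$, with $\nabla u(y)=-y/\max\{1,|y|^k\}$. So $|\nabla u|\le1$. Its distributional Laplacian is $-k\mathbf 1_{\{|y|<1\}}\le0$. Thus $u$ is superharmonic, which is item 1.

For $0<s<1$ we have $h(s)-h(1)=\int_s^1x^{1-k}\,dx\ge\int_s^1x\,dx$. Hence $u(y)\le h(|y|)$ for all $y\neq0$. Item 2 now follows from Newton's shell theorem, which states that $\mathbb E\,h(|s\theta-b|)=h(\max\{s,|b|\})$. ∎

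### B.2 Proof of Theorem 5.1

Dividing all $t_i$ and $b_i$ by $R$, we may assume $R=1$. Suppose first that the family is finite. Replace $H$ by the span of the $v_i$, and $Q$ by its compression to that span. This preserves the $\sigma_i$ and the bound on the trace. The resulting map is extended by zero on the orthogonal complement.

Define
$$F(L)=\|L\|_{\rm HS}^2+4\sum_it_i^2\,u\Big(\frac{Lv_i-b_i}{t_i}\Big).$$
Since $u$ is Lipschitz, $F$ is continuous and tends to infinity with $\|L\|_{\rm HS}$. Let $L$ be a minimizer.

**Step 1: $L$ avoids every ball.** Suppose that $|Lv_l-b_l|<t_l$ for some $l$. Choose $0<\eta<t_l-|Lv_l-b_l|$ and set
$$L_\theta x=Lx+\eta\langle x,v_l\rangle\theta .$$
We compare $\mathbb E F(L_\theta)$ with $F(L)$ term by term.

- We have $\mathbb E\|L_\theta\|_{\rm HS}^2=\|L\|_{\rm HS}^2+\eta^2$.
- For $i\ne l$ we have $L_\theta v_i=Lv_i+\eta\langle v_i,v_l\rangle\theta$. By item 1 of Lemma B.1, the $i$-th term does not increase on average.
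- In the $l$-th term, the argument of $u$ stays in the unit ball, where $u$ is quadratic. This term changes on average by exactly $4t_l^2\cdot\big(-\eta^2/(2t_l^2)\big)=-2\eta^2$.

Therefore $\mathbb EF(L_\theta)\le F(L)-\eta^2$, contradicting minimality. So $|Lv_i-b_i|\ge t_i$ for all $i$.

**Step 2: $L$ has small norm.**

*Case $k\ge3$.* Let $G$ be a random map whose $k$ rows are independent centered Gaussian vectors with covariance $Q$. Then $\mathbb E\|G\|_{\rm HS}^2\le k$. Each $Gv_i$ is distributed as $\sigma_ig$, where $g$ is a standard Gaussian vector in $\mathbb R^k$. Condition on $|g|$ and apply item 2 of Lemma B.1. Since $h$ is decreasing,
$$\mathbb E\,u\Big(\frac{Gv_i-b_i}{t_i}\Big)\le\mathbb E\,h\Big(\frac{\sigma_i|g|}{t_i}\Big)=\Big(\frac{t_i}{\sigma_i}\Big)^{k-2}\frac{\mathbb E|g|^{2-k}}{k-2}\le\Big(\frac{t_i}{\sigma_i}\Big)^{k-2}.$$
Here we used $\mathbb E|g|^{2-k}=2^{1-k/2}/\Gamma(k/2)\le1$. In this case $u\ge0$, so
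$$\|L\|_{\rm HS}^2\le F(L)\le\mathbb EF(G)\le k+4\sum_it_i^k\sigma_i^{2-k}\le k+4 .$$

*Case $k=2$.* Let $U$ be a uniformly random rotation of the plane. Put $y_i=Lv_i/t_i$ and $a_i=b_i/t_i$. By Step 1, $u(y_i-a_i)=-\log|y_i-a_i|$. Also $\max\{|y_i|/2,|a_i|\}\ge|y_i-a_i|/3$. Item 2 of Lemma B.1 gives
$$\mathbb E\,u(Uy_i/2-a_i)\le u(y_i-a_i)+\log3.$$
The inequality $F(L)\le\mathbb EF(UL/2)$ now yields $\frac34\|L\|_{\rm HS}^2\le4\log3\,\sum_it_i^2$. Hence $\|L\|_{\rm HS}^2\le6$.

*Case $k=1$.* Since $F(L)\le F(0)$ and $u$ is $1$-Lipschitz,
$$\|L\|_{\rm HS}^2\le4\sum_it_i|Lv_i|\le4\|L\|_{\rm HS}.$$

In all three cases, $\|L\|_{\rm HS}\le4\sqrt k$.

**Step 3: countable families.** The ball $\{\|L\|_{\rm HS}\le4\sqrt k\}$ is weakly compact. Each condition $|Lv_i-b_i|\ge t_i$ is weakly closed, because $L\mapsto Lv_i\in\mathbb R^k$ is weakly continuous. By the finite case, any finitely many of these conditions can be met in the ball. By compactness, all of them can. ∎

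### B.3 Proof of Corollary 5.2

Apply Theorem 5.1 with $Q=I/n$, $t_i=1$ and $b_i=0$. We obtain $L$ with $|Lv_i|\ge1$ for all $i$ and
$$\|L\|\le4\sqrt k\,M^{1/k}n^{[1/2-1/k]_+}.$$
Let $P$ be the orthogonal projection onto a $k$-dimensional subspace containing $(\ker L)^\perp$. Then $LP=L$, so $\|Pv_i\|\ge1/\|L\|$.

For optimality, let $q=1$ if $k=1$, and $q=\lfloor n/(k+1)\rfloor$ otherwise. Take $q$ mutually orthogonal subspaces of dimension $k+1$. In the unit sphere of each, choose a $C(q/M)^{1/k}$-net with at most $M/q$ points, where $C$ depends only on $k$. This uses at most $M$ vectors in total.

Let $P$ be any orthogonal projection of rank $k$. Since $\|P\|_{\rm HS}^2=k$, its restriction to one of the subspaces has norm at most $\sqrt{k/q}$. That subspace contains a unit vector of $\ker P$. The nearest point $v$ of its net satisfies
$$\|Pv\|\le C\sqrt k\,q^{-1/2+1/k}M^{-1/k},$$
which matches the lower bound up to a factor depending only on $k$. ∎
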